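# A Short Proof of the Stability Criterion for Shanno's Quasi-Newton Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shanno and Kettler studied a one-parameter class of quasi-Newton updates under exact line search. They showed that the parameter only multiplies the next search vector by a scalar, and that a positive definite matrix stays positive definite exactly when this scalar is positive. This paper derives both results from one formula, the restriction of the update to the hyperplane orthogonal to the step. The only outside fact used is the Cauchy–Schwarz inequality. The same argument gives the known criterion for the Broyden class without exact line search, provided that the step and the change in gradient have positive inner product.

*Key Words and Phrases.* Quasi-Newton methods, Broyden class, positive definiteness, secant equation.

## I. Introduction

A quasi-Newton method for minimizing a function $f$ on $\mathbb{R}^n$ carries a symmetric matrix $H$ in place of the inverse Hessian. Only one iteration is considered here, so iteration indices are omitted. A prime denotes transposition. From a point $x$ with gradient $g$, the method takes the step $\sigma=-\alpha Hg$. Let $h$ be the gradient at $x+\sigma$, and let $y=h-g$. An exact line search gives

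$$\sigma'h=0. \tag{1}$$

Shanno [9] proposed replacing $H$ by

$$H_+=H+t\,\frac{\sigma\sigma'}{\sigma'y}+\frac{ww'}{w'y},\qquad w=(1-t)\sigma-Hy, \tag{2}$$

where $t$ is a real parameter. Whenever (2) is used, its two denominators are assumed to be nonzero. Multiplying (2) by $y$ gives the secant equation

$$H_+y=Hy+t\sigma+w=\sigma. \tag{3}$$

In [10], Shanno and Kettler showed that under (1) the vector $H_+h$ is a scalar $\phi(t)$ times a vector independent of $t$. Their main theorem states that if $H$ is positive definite, $\alpha>0$ and $h\neq0$, then $H_+$ is positive definite if and only if $\phi(t)>0$. They proved it by expanding the quadratic form of $H_+$ in an $H$-orthogonal basis. Later accounts regard (2) as part of the class of Broyden [3] and locate the parameter value at which the update becomes singular; see [4], [8, Section 6.3] and, for a recent statement, [1, Propositions 2.1 and 2.2].

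Section II proves both theorems of [10]. The idea is to apply (2) only to vectors orthogonal to $\sigma$. For these vectors the quadratic form has a single correction term, and (3) accounts for the one remaining dimension. Section III describes the stable range of $t$ and removes assumption (1) from the criterion. Section IV compares the argument with earlier ones and credits its ingredients. All the theorems below are known; the contribution is the proof.

## II. The Update on the Hyperplane Orthogonal to the Step

Assume (1), and put

$$a=g'Hg,\qquad b=h'Hh,\qquad \tau=\alpha t-\alpha+1,\qquad d=\tau a+b.$$

Since $\sigma'y\ne0$, we have $\alpha\neq0$, so (1) says that $g'Hh=0$. Therefore

$$\sigma'y=\alpha a,\qquad w=\tau Hg-Hh,\qquad w'y=-d. \tag{4}$$

In particular $d\neq 0$. The scalar of Shanno and Kettler is

$$\phi(t)=\frac{\tau}{d},\qquad\text{so that}\qquad a\,\phi(t)=1-\frac bd. \tag{5}$$

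Let $S=\{z:\sigma'z=0\}$. By (1), $h\in S$. Every $z\in S$ satisfies $g'Hz=0$, and hence $w'z=-h'Hz$. Thus (2) reduces to

$$H_+z=Hz+\frac{h'Hz}{d}\,w\qquad(z\in S). \tag{6}$$

**THEOREM 1** ([10, Theorem 1]). *If (1) holds, then $H_+h=\phi(t)\,(aHh+bHg)$.*

*Proof.* Taking $z=h$ in (6) gives $H_+h=(1-b/d)Hh+(\tau/d)\,bHg$. Now use (5). ∎

The next lemma shows that positive definiteness can also be tested on $S$. It does not use (1).

**LEMMA 1.** *Let $M$ be symmetric, with $My=\sigma$ and $\sigma'y>0$. Then $M$ is positive definite if and only if $z'Mz>0$ for every nonzero $z\in S$.*

*Proof.* Since $y\notin S$, every vector has the form $z+\lambda y$ with $z\in S$. Since $z'My=z'\sigma=0$,

$$(z+\lambda y)'M(z+\lambda y)=z'Mz+\lambda^2\sigma'y. \tag{7}$$

Both implications follow. ∎

**THEOREM 2** ([10, Theorem 2]). *Let $H$ be positive definite, and suppose, as in [10], that (1) holds, $\alpha>0$ and $h\ne0$. Then $H_+$ is positive definite if and only if $\phi(t)>0$.*

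*Proof.* Here $b>0$, and $a>0$ because $\sigma\neq0$ forces $g\neq 0$. For $z\in S$, (6) and (5) give

$$z'H_+z=z'Hz-\frac{(h'Hz)^2}{d}=\left[z'Hz-\frac{(h'Hz)^2}{b}\right]+a\,\phi(t)\,\frac{(h'Hz)^2}{b}. \tag{8}$$

At $z=h$ this equals $ab\,\phi(t)$, so $\phi(t)>0$ is necessary.

Conversely, let $\phi(t)>0$ and let $z\in S$ be nonzero. If $h'Hz=0$, then (8) equals $z'Hz>0$. Otherwise the last term of (8) is positive, and the bracket is nonnegative by the Cauchy–Schwarz inequality $(h'Hz)^2\le(h'Hh)(z'Hz)$. In both cases $z'H_+z>0$. Since $H_+y=\sigma$ and $\sigma'y=\alpha a>0$, Lemma 1 shows that $H_+$ is positive definite. ∎

This completes the proof of both theorems of [10].

## III. The Range of the Parameter

Under the hypotheses of Theorem 2, $\tau>0$ implies $d>0$, and $d<0$ implies $\tau<0$. So $\phi(t)=\tau/d$ is positive exactly when $\tau>0$ or $d<0$, that is, when

$$t>\frac{\alpha-1}{\alpha}\qquad\text{or}\qquad t<\frac{\alpha-1}{\alpha}-\frac{b}{\alpha a}. \tag{9}$$

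This is the range found in [10]. As $t$ runs over the values for which (2) is defined, $d$ runs over all nonzero reals. By (5), $\phi(t)$ then takes every real value except $1/a$, which is its limit as $t\to\infty$.

The textbook criterion also covers this limit, and it does not need an exact line search. The argument of Section II reaches the same generality. Let $H$ be positive definite, and let $\sigma$ and $y$ now be any vectors with $\sigma'y>0$. Put $e=y'Hy>0$. The Broyden class consists of the matrices

$$H_\theta=H+\frac{\sigma\sigma'}{\sigma'y}-\frac{Hyy'H}{e}+\theta e\,vv',\qquad v=\frac{\sigma}{\sigma'y}-\frac{Hy}{e},\qquad\theta\in\mathbb{R}. \tag{10}$$

**THEOREM 3.** *Let $H$ be positive definite and $\sigma'y>0$, and put $\beta=e-(\sigma'y)^2/(\sigma'H^{-1}\sigma)$. Then $H_\theta$ is positive definite if and only if $(1-\theta)\beta<e$.*

*Proof.* Since $v'y=0$, we have $H_\theta y=\sigma$, so by Lemma 1 it is enough to work on $S$. The role of $h$ is played by

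$$p=y-\frac{\sigma'y}{\sigma'H^{-1}\sigma}\,H^{-1}\sigma .$$

This vector lies in $S$, and $p'Hz=y'Hz$ for all $z\in S$. In particular $p'Hp=y'Hp=\beta$. For $z\in S$, (10) gives

$$z'H_\theta z=z'Hz-\frac{1-\theta}{e}\,(p'Hz)^2. \tag{11}$$

If $p=0$, then (11) equals $z'Hz$ and $\beta=0$, so both conditions in the theorem hold. If $p\neq0$, then $\beta>0$ and (11) equals

$$\left[z'Hz-\frac{(p'Hz)^2}{\beta}\right]+\psi\,\frac{(p'Hz)^2}{\beta},\qquad \psi=1-\frac{(1-\theta)\beta}{e}.$$

The value at $z=p$ is $\psi\beta$, so $\psi>0$ is necessary. It is sufficient by the two cases that follow (8). ∎

The choice $\theta=1$, which is the BFGS update, always satisfies this condition.

Theorem 3 also applies to (2) when the line search is inexact. For $z\in S$, (2) gives $z'H_+z=z'Hz+(y'Hz)^2/(w'y)$. This agrees with (11) when $\theta=1+e/(w'y)$. By (7), the symmetric matrices $H_+$ and $H_\theta$ then have the same quadratic form on all of $\mathbb{R}^n$, so they are equal. The limit $t\to\infty$ corresponds to $\theta=1$.

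## IV. Comparison with Earlier Proofs

The ingredients of Section II are classical. Fletcher and Powell [5] used the Cauchy–Schwarz inequality to prove stability for $t=1$. Lemma 1 is a Schur complement argument of the kind that underlies the usual proof for the BFGS update. A block version of its sufficiency half is in Gower and Gondzio [6, Lemma 2.1]. Liu and Vander Wiel [7] take a related view on the Hessian side, describing Broyden updates in coordinates adapted to the step. The simplification here comes from restricting (2) to $S$ before doing any other algebra.

The closest earlier argument is that of [10] itself, whose equation (19) is what (7) and (8) become in coordinates. To reach that equation, Shanno and Kettler prove the direction formula, extend $g$ and $h$ to an $H$-orthogonal basis, and determine which cross terms survive the update. They then use two auxiliary identities to absorb the surviving term into a square, and a separate lemma to find the sign of its coefficient. In Section II, splitting along $y$ rather than $g$ leaves no cross term. No basis is constructed, and Theorem 2 does not depend on Theorem 1.

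The route through the singular parameter value [4], [8] has four steps:

1. Prove that one member of the class, DFP or BFGS, is positive definite.
2. Rewrite (2) as a rank-one modification of that member.
3. Find the parameter value at which the modified matrix is singular.
4. Use the behavior of eigenvalues under a rank-one change to decide what happens on either side of that value.

The proof of Theorem 2 is of about the size of the first step alone, and it makes the other three unnecessary. It also needs no factorization of the update, such as the product forms of Brodlie, Gourlay and Greenstadt [2]. Section II uses no matrix inverse, square root, determinant or eigenvalue, and it treats the two branches of (9) together.
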